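# On the Minimax Regret of Model-Free (Rank-Based) Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling policies, introduced by Baransi et al. (2014) and Chan (2020), play a stochastic bandit without being told which family the arms come from. In one-parameter exponential families, this ignorance is asymptotically free. Its worst-case cost at a finite horizon has remained unknown, and we determine it up to constant factors. With $K$ arms, horizon $T$ and gaps measured in Hellinger distance, the minimax regret has order $\sqrt{KT}$ for an unknown natural exponential family. It has order $\sqrt{KT}\log^{1/4}(2T/K)$ for an unknown family with monotone likelihood ratio (MLR). The same factor governs learning from ranks. On stochastically ordered arms, a single policy that only compares observations attains, for every nondecreasing utility with a moment of order $p>1$, $p\neq2$, the minimax rate of a learner who knows the utility and its moment bound. At $p=2$ it loses the factor $\log^{1/4}(2T/K)$ on MLR arms, and no policy that is unaware of the utility can avoid this loss.

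## 1. Introduction

Baransi et al. (2014) proposed to explore a multi-armed bandit by comparing subsamples of equal size, with no statistical model for the rewards. In the bandit problem, a learner pulls one of $K$ arms at each of $T$ steps and observes an independent draw from the law of that arm. Its regret is the expected shortfall relative to always pulling the best arm. Classical policies attain the asymptotic lower bound of Lai & Robbins (1985) by using the likelihood of a known family. Chan (2020) and Baudry et al. (2020; 2021) showed that comparisons of subsample means attain this bound in all natural exponential families at once.

These guarantees fix an instance and let $T$ grow. So does the recent characterization of the models in which one policy can be optimal at every instance (arXiv:2612.15875). When the family is known, the worst case is also understood: the regret can be made of order $\sqrt{KT}$ (Audibert & Bubeck, 2009; Ménard & Garivier, 2017). Chan (2020) counts finite-time bounds among the advantages that model-based methods retain. To our knowledge, the worst-case regret achievable without knowing the family has not been determined.

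Two neighbouring questions arise. The first concerns tails. If the $p$-th moments of the rewards are at most $\sigma^p$, with $1<p\le2$, the minimax regret has order $\sigma K^{1-1/p}T^{1/p}$ (Bubeck et al., 2013; Wei & Srivastava, 2021). In general this rate cannot be attained without knowing $p$ and $\sigma$ (Genalti et al., 2024). Adaptive policies exist under a sign condition on the truncated means of the best arm (Huang et al., 2022; Chen et al., 2025), and Genalti & Metelli (2025) ask which assumptions permit adaptation. The second question concerns the measurement scale. The learner may observe a grade whose worth is an unknown increasing function of it. Work on such feedback has replaced expected worth by quantiles or winning probabilities (Szörényi et al., 2015; Xu et al., 2019).

We study these questions for stochastically ordered arms. We first show that a tournament of block means is minimax optimal for all $p$ and $\sigma$ simultaneously. We then show that ranks alone give the same rates for every $p\ne2$. At $p=2$, ranks cost exactly $\log^{1/4}(2T/K)$ in MLR families. Finally, we measure gaps by Hellinger distance, which does not depend on the measurement scale. Not knowing a natural exponential family then costs a constant factor, while the minimax regret over unknown MLR families is larger by $\log^{1/4}(2T/K)$, even with numerical observations.

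Section 2 fixes the setting and credits the tools we build on. Section 3 describes the procedures and states the results, and Section 4 concludes. The proofs follow the conclusion.

## 2. Background - Preliminaries

We write $\nu[\varphi]=\int\varphi\,d\nu$, use $\mathbb I\{\cdot\}$ for indicators and $\|\cdot\|$ for the Euclidean norm, and define the Hellinger distance by $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Throughout, $T\ge K\ge2$, $p>1$, and
$$L=\log_2(2T/K),\qquad \alpha_p=\min\{1-1/p,\ 1/2\}.$$
Constants $C$ are absolute, and constants $C_p$ depend on $p$ only. Their values may change from line to line.

### 2.1 Ordered Bandit Problems

For laws on $\mathbb R$, write $\nu\succeq\nu'$ if $\nu(t,\infty)\ge\nu'(t,\infty)$ for all $t$. Write $\nu\succeq_{\rm lr}\nu'$ if $d\nu/d(\nu+\nu')$ has a nondecreasing version. The second relation implies the first. An instance $(\nu_1,\dots,\nu_K)$ is *ordered* if any two arms are comparable for $\succeq$, and *MLR* if they are comparable for $\succeq_{\rm lr}$. The order is unknown to the learner. The law of a top arm is denoted by $\nu_*$.

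**Examples.**

- If $d\nu_k\propto e^{\vartheta_k\varphi}d\nu_0$ with $\varphi$ increasing, the instance is MLR. This exponential family is *natural* when $\varphi$ is the identity.
- Translates of any fixed law are ordered, as are positive multiples of a nonnegative variable. Translates of a log-concave density are MLR.

**Regret.** Let $N_k(T)$ be the number of pulls of arm $k$. Given values $\mu_1,\dots,\mu_K$ with gaps $\Delta_k=\max_i\mu_i-\mu_k$, the regret is $\sum_k\Delta_k\,\mathbb E N_k(T)$. We consider two choices of values.

For a nondecreasing *utility* $f$, take $\mu_k=\nu_k[f]$ and denote the regret by $R_T(f)$. The usual regret is $R_T(\mathrm{id})$. We say that $f$ satisfies $M(p,\sigma)$ if there is a $z\in\mathbb R$ such that $\nu_k[|f-z|^p]\le\sigma^p$ for all arms under consideration.

Alternatively, take $\mu_k=-H(\nu_k,\nu_*)$ and denote the regret by $R_T^H$. For nearby members of a natural exponential family, $2H$ is to first order the mean gap divided by the standard deviation. Thus $R_T^H$ is a standardized regret that can be compared across families.

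A policy is *rank-based* if it uses the observations only through their pairwise comparisons.

### 2.2 Tournaments and Rank Tests

**Tournaments.** Deciding a match by a majority of data blocks is the principle of median-of-means tournaments (Lugosi & Mendelson, 2020), which Laforgue et al. (2019) extended to statistics of pairs. Knockouts whose later rounds receive more samples are due to Feige et al. (1994); see also Falahatgar et al. (2017). Eliminating arms against an approximately best arm follows Karnin et al. (2013). Calibrating confidence levels by $T/K$ follows Audibert & Bubeck (2009).

**Rank tests.** Ranks lose nothing asymptotically relative to the $t$-test under shifts of a fixed density (Chernoff & Savage, 1958). Behnen & Neuhaus (1989) study estimated rank scores, and Kim & Ramdas (2024) analyze tests that learn a direction on one sample and evaluate it on another. The closest precedent for our logarithmic factor is Wei et al. (2019). They show that the testing radius of the monotone cone in a $d$-dimensional Gaussian sequence model has order $(\log d)^{1/4}$. Like theirs, our lower bound uses the sparse mixtures of Ingster's method (see Baraud, 2002).

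## 3. Theoretical Results

A *duel of level $j\ge0$* uses $O(2^j)$ fresh observations from two arms $a,b$ and reports whether $a$ *beats* $b$. We construct two duels and then turn either of them into a bandit policy. We always write $n=2^j$.

### 3.1 Duels of Block Means

Given a nondecreasing score $S$, draw two blocks of $n$ observations from each arm and average $S$ over each block. Arm $a$ beats $b$ if both of its averages strictly exceed both averages of $b$. We call this the *block comparison with score $S$*. The *mean duel* is the case $S=\mathrm{id}$.

**Proposition 1.** *In the mean duel, $a$ beats $b$ with probability at most $1/6$ if $\nu_b\succeq\nu_a$. It does so with probability at least $2/3$ in each of the following cases.*

1. *The identity satisfies $M(p,\sigma)$, and $\nu_a[\mathrm{id}]-\nu_b[\mathrm{id}]>96\,\sigma n^{-\alpha_p}$.*
2. *The two laws belong to a natural exponential family, $\nu_a\succeq\nu_b$, and $H(\nu_a,\nu_b)>2/\sqrt n$.*

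The bound $1/6$ requires no moment assumption. This is why the policy will not need to know $p$ or $\sigma$.

### 3.2 Duels of (Learnt) Rank Scores

Ranks do not reveal which quantiles carry the utility. The next duel searches all dyadic scales in both tails. Ties are broken by attaching an independent uniform label to each observation. At level $0$, the *rank duel* simply reports that $a$ does not beat $b$. At level $j\ge1$, it has three steps.

**Cells.** Draw $512n-1$ observations, each from $a$ or $b$ according to a fair coin. For $0\le i\le j$, let $t_i^-$ and $t_i^+$ be the $(256\cdot2^i)$-th smallest and largest of them. In particular, $t_j^-=t_j^+$ is their median. The $2j$ *cells* are the intervals $[t_{i-1}^-,t_i^-]$ and $[t_i^+,t_{i-1}^+]$, for $1\le i\le j$. To a cell $c$ with index $i$, attach
$$q_c=2^{i-j-1},\qquad v_c=i^{-2}+(j+1-i)^{-2}.$$

**Score.** Draw $n$ new observations from each arm. Let $\hat D(t)$ be the fraction of those from $a$ that exceed $t$, minus the corresponding fraction for $b$. Let $\hat t_c$ be the leftmost maximizer of $\hat D$ on $c$. With the convention $0/0=0$, set
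$$\hat\theta_c=\frac{\max\{\hat D(\hat t_c),0\}}{\sqrt{q_c}},\qquad w=v+\frac{\hat\theta}{\|\hat\theta\|},\qquad S(x)=\sum_c\frac{w_c}{\sqrt{q_c}}\,\mathbb I\{x>\hat t_c\}.$$

**Comparison.** Run the block comparison with score $S$ on new observations.

Every $\hat t_c$ is an observation, so the duel uses comparisons only. It pulls each arm at most $515n$ times.

**Proposition 2.** *In the rank duel, $a$ beats $b$ with probability at most $1/6$ if $\nu_b\succeq\nu_a$. It does so with probability at least $2/3$ in each of the following cases.*

1. *We have $\nu_a\succeq\nu_b$, and some nondecreasing $f$ satisfying $M(p,\sigma)$ has*
$$\nu_a[f]-\nu_b[f]>C_p\,\sigma n^{-\alpha_p}(j+1)^\beta.$$
*Here $\beta=0$ if $p\neq2$. For $p=2$, $\beta=1/4$ if $\nu_a\succeq_{\rm lr}\nu_b$, and $\beta=1/2$ otherwise.*
2. *We have $\nu_a\succeq_{\rm lr}\nu_b$ and $H(\nu_a,\nu_b)>Cn^{-1/2}(j+1)^{1/4}$.*

The two parts of $w$ have different roles. For $p<2$ the extreme scales matter most, and for $p>2$ the central ones do. The fixed weights $v$ cover both cases. At $p=2$ all scales matter equally, and the weights are learnt. The learnt score need not estimate the best score accurately: a correlation of order $j^{-1/4}$ is enough.

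### 3.3 Duel-based Bandit Learning

Fix either duel. The policy is built from three routines, each of which uses fresh observations.

**Votes.** The vote $V(j,t)$ of $a$ against $b$ runs $25t$ independent duels of level $j$. It *declares $a$ better* if $a$ beats $b$ in more than half of them.

**Matches.** A match of level $j$ runs $V(l,j-l+1)$ in both directions, for $l=0,\dots,j$. At the first $l$ for which exactly one arm is declared better, that arm wins. If there is no such $l$, the first-listed arm wins.

**Knockouts.** Given a set $A$ of arms, list each of them once or twice so as to obtain $2^R<2|A|$ entries. A knockout of level $j$ has rounds $r=0,\dots,R-1$. In round $r$, the remaining entries are paired and play matches of level $j+\lfloor r/2\rfloor$. The last remaining entry is the *champion*.

The *tournament policy* sets $J=\lfloor\log_2(T/K)\rfloor$ and $A_0=\{1,\dots,K\}$. At stage $j=0,\dots,J$, it proceeds as follows.

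1. It runs a knockout of level $j$ on $A_j$, and calls the champion $a_j$.
2. It runs $V(j,J-j+1)$ of $a_j$ against every other arm $k\in A_j$, and removes $k$ if $a_j$ is declared better. The remaining arms form $A_{j+1}$.

It then pulls $a_J$ repeatedly. The run stops as soon as $T$ pulls have been made. We speak of the *mean tournament* or the *rank tournament*, according to the duel used. Their only inputs are $K$ and $T$.

**Proposition 3.** *Consider an ordered instance, with values such that $\nu_a\succeq\nu_b$ implies $\mu_a\ge\mu_b$. Let $\varepsilon_j=\varepsilon_0\,2^{-\alpha j}(j+1)^\beta$, where $0<\alpha\le1/2$, $0\le\beta\le1/2$ and $\varepsilon_0\ge\max_k\Delta_k$. Suppose that, at every level $j$, arm $a$ beats $b$ with probability at least $2/3$ whenever $\mu_a-\mu_b>\varepsilon_j$. Then the regret of the tournament policy is at most*
$$C_\alpha\,\varepsilon_0\,K^\alpha T^{1-\alpha}L^\beta,$$
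*where $C_\alpha$ depends on $\alpha$ only.*

The reduction adds no logarithmic factor in either $K$ or $T$. Combining it with the two duels gives our upper bounds.

**Theorem 1.** *Let the instance be ordered.*

1. *If the identity satisfies $M(p,\sigma)$, the mean tournament has $R_T(\mathrm{id})\le C_p\,\sigma K^{\alpha_p}T^{1-\alpha_p}$.*
2. *For every nondecreasing $f$ satisfying $M(p,\sigma)$, the rank tournament has*
$$R_T(f)\le C_p\,\sigma\cdot\begin{cases}K^{1-1/p}\,T^{1/p}&\text{if }1<p<2,\\ \sqrt{KT}\,L^{1/4}&\text{if }p=2\text{ and the instance is MLR},\\ \sqrt{KT}\,L^{1/2}&\text{if }p=2,\\ \sqrt{KT}&\text{if }p>2.\end{cases}$$

The lower bounds apply to all randomized policies, including those that use the numerical values of the observations.

**Theorem 2.** *Fix $K$, $T$ and a policy.*

1. *For every $p>1$, there is an instance in a natural exponential family for which the identity satisfies $M(p,1)$ and $R_T(\mathrm{id})\ge K^{\alpha_p}T^{1-\alpha_p}/C$.*
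2. *There are a strictly increasing $f$ and a finitely supported instance $d\nu_k\propto e^{\vartheta_kf}d\nu_0$ such that $f$ satisfies $M(2,1)$ and*
$$\min\{R_T(f),\,R_T^H\}\ge\sqrt{KT}\,L^{1/4}/C.$$

The first item is classical (Auer et al., 2002; Bubeck et al., 2013) and is included for comparison. In the second, a rank-based policy behaves identically whether it observes $X$ or $f(X)$. The bound therefore applies to its ordinary regret on the rewards $f(X)$. These form a natural exponential family with second moments at most one.

We can now state the worst-case price of not knowing the family.

**Theorem 3.** *Up to absolute constant factors,*
$$\inf_{\text{policies}}\ \sup_{\substack{\text{instances in any natural}\\ \text{exponential family}}}R_T^H\asymp\sqrt{KT},\qquad\qquad \inf_{\text{policies}}\ \sup_{\text{MLR instances}}R_T^H\asymp\sqrt{KT}\,L^{1/4}.$$
*The mean tournament attains the first rate, and the rank tournament attains the second.*

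**Remark 1** (Source of the loss). By Theorem 2, the second rate is already forced by exponential families with an unknown increasing sufficient statistic. An unknown base measure alone costs only a constant factor.

### 3.4 Discussion - Further Extensions

Some ordering assumption is needed for a guarantee that covers all utilities. If two arms are incomparable for $\succeq$, there are two threshold utilities that rank them in opposite ways. The two regrets of any policy then have a sum linear in $T$.

The horizon need not be known. Restarting with horizons $K,2K,4K,\dots$ preserves all the upper bounds, since their sum is dominated by a geometric series.

One case is not settled here. For rank-based policies at $p=2$, on ordered instances that need not be MLR, our results place the exponent of $L$ between $1/4$ and $1/2$. We have also not optimized the constants, and we do not claim that the tournaments attain the Lai–Robbins constant.

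## 4. Conclusion

We have determined the minimax regret of a learner who is not told the family of the arms, both for natural exponential families and for MLR families. The two rates differ by the fourth root of a logarithm. In MLR families, the same factor is the exact cost of replacing rewards of finite variance by their ranks. For every other moment order, ranks attain the usual minimax rate on all ordered instances, with no knowledge of the tails.

## Technical Proofs

### Proof of Proposition 1

Suppose that $\nu_b\succeq\nu_a$, and let $S$ be any nondecreasing score. By coupling, the two averages of $b$ dominate two further independent copies of an average of $a$. Among four i.i.d. variables, two specified ones strictly exceed both others with probability at most $1/\binom42=1/6$.

For case 1, we may assume $p\le2$, because $M(p,\sigma)$ implies $M(2,\sigma)$ when $p>2$. Let $d$ be the difference of the means. Centered observations have $L^p$ norm at most $2\sigma$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. A block average therefore deviates from its mean by $d/2$ or more with probability at most
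$$2n^{1-p}(4\sigma/d)^p\le2\cdot24^{-p}\le1/12.$$
A union bound over the four blocks proves the claim.

In case 2, the likelihood ratio of $\nu_a^{\otimes n}$ to $\nu_b^{\otimes n}$ exceeds one exactly when the block mean $\bar X$ exceeds some threshold $t$. Hence
$$\mathbb P_a\{\bar X\le t\}+\mathbb P_b\{\bar X>t\}=\int\min(d\nu_a^{\otimes n},d\nu_b^{\otimes n})\le\big(1-H^2(\nu_a,\nu_b)/2\big)^n\le e^{-2}.$$
Thus $a$ beats $b$ with probability at least $1-2e^{-2}>2/3$. ∎

### Proof of Proposition 2

At level $0$, both cases are void once the constants are at least $2$. Assume therefore that $j\ge1$.

**Quantile scale.** Let $\lambda=(\nu_a+\nu_b)/2$, with distribution function $F$. To an observation $X$ with uniform label $W$, associate
$$U=F(X-)+W\lambda(\{X\}).$$
If $X\sim\lambda$, then $U$ is uniform on $(0,1)$ and $X=F^{-1}(U)$ almost surely (Rüschendorf, 2009). Consequently, $U$ has density $\rho=(d\nu_a/d\lambda)\circ F^{-1}\in[0,2]$ under arm $a$, and density $2-\rho$ under arm $b$. The order of the labelled observations is almost surely the order of their $U$-values. We may therefore analyze the duel on this scale.

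For a fixed label, $U$ is nondecreasing in $X$, so the transformation preserves stochastic order. The learnt score is nondecreasing. Conditionally on it, the first paragraph of the previous proof gives the bound $1/6$.

From now on, assume case 1 and put $d=\nu_a[f]-\nu_b[f]$. The function
$$D(u)=\mathbb P_a\{U>u\}-\mathbb P_b\{U>u\}=2\int_u^1(\rho-1)$$
satisfies $0\le D(u)\le2\min(u,1-u)$. It is concave if $\nu_a\succeq_{\rm lr}\nu_b$. The function $g=f\circ F^{-1}-z$ is nondecreasing, and $\int_0^1|g|^p\le\sigma^p$. By Fubini's theorem,
$$d=\int_{(0,1)}D\,dg.\tag{1}$$

**Location of the cells.** The $r$-th smallest of $m$ uniform variables has mean $r/(m+1)$ and variance at most $r/(m+1)^2$. It deviates from its mean by more than half of that mean with probability at most $4/r$. Apply this to every $t_i^-$ and $1-t_i^+$, whose means are $2^{i-j-1}$. The failure probabilities sum to at most $2\sum_{i\ge0}4/(256\cdot2^i)=1/16$.

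Condition on a first sample for which no such failure occurs. Then:

- every lower cell $c$ lies in $[q_c/4,\,3q_c/2]$, and every upper cell lies in the reflection of this interval about $1/2$;
- every point $u$ outside the cells has $\min(u,1-u)<1/n$.

Note also that $q_c\le1/2$.

For points $u_c\in c$ and weights $y_c\ge0$, under either arm,
$$\operatorname{Var}\Big(\sum_c\frac{y_c}{\sqrt{q_c}}\,\mathbb I\{U>u_c\}\Big)\le3\sum_{c,c'}y_cy_{c'}\frac{\min(q_c,q_{c'})}{\sqrt{q_cq_{c'}}}\le36\|y\|^2.\tag{2}$$
For the first inequality, subtract one from the indicators of the lower cells. Each term is then supported on a set of length at most $3q_c/2$, and the density is at most $2$. For the second, the ratio equals $2^{-|i-i'|/2}$, where $i,i'$ are the cell indices. Each index occurs twice and $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, so the symmetric matrix of ratios has row sums below $12$.

**Signal and noise.** Define the nonnegative vectors
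$$\theta_c=\frac{\max_cD}{\sqrt{q_c}},\qquad\tau_c=\frac{D(\hat t_c)}{\sqrt{q_c}},\qquad\eta_c=\frac{\sup_c|\hat D-D|}{\sqrt{q_c}}.$$
The definitions give
$$|\hat\theta_c-\theta_c|\le\eta_c,\qquad\tau_c\ge\hat\theta_c-\eta_c\ge\theta_c-2\eta_c.\tag{3}$$

Let $G$ be a distribution function and $\hat G$ its empirical version on $n$ points. Symmetrization, followed by Doob's $L^2$ inequality along the sorted sample, gives
$$\mathbb E\sup_{u\le x}|\hat G(u)-G(u)|^2\le16\,G(x)/n.$$
Apply this to both arms with $x=3q_c/2$, reflecting for upper cells. The two distribution functions sum to $2x$, so
$$\mathbb E\,\eta_c^2\le96/n.\tag{4}$$

Given the score $S$, its means under the two arms differ by $\langle w,\tau\rangle$. Since $\sum_cv_c\le7$, we have $\|w\|\le8$. By (2) and Chebyshev's inequality for the four blocks, the final comparison fails with probability at most $16\cdot36\cdot64/(n\langle w,\tau\rangle^2)$. This is at most $1/16$ when
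$$\sqrt n\,\langle w,\tau\rangle\ge768.\tag{5}$$
It now suffices to prove (5) with conditional probability at least $7/8$. The total failure probability will then be at most $1/4$.

**From the utility gap to the signal.** For $0<x<1/2$, let $\omega(x)=g(1-x)-g(x)$. This function is nonnegative and nonincreasing, and $\int_0^{1/2}\omega^p\le2^{p-1}\sigma^p$. In particular, $\omega(x)\le2\sigma x^{-1/p}$.

By Fubini's theorem and Hölder's inequality, the points outside the cells contribute to (1) at most
$$2\int_{\{\min(u,1-u)<1/n\}}\min(u,1-u)\,dg(u)\le2\int_0^{1/n}\omega\le4\sigma n^{1/p-1}.$$
Writing $\gamma_c$ for the $dg$-measure of the cell $c$, we obtain
$$d\le4\sigma n^{1/p-1}+\sum_c\theta_c\sqrt{q_c}\,\gamma_c,\qquad\text{where }\gamma_c\le\omega(x)\text{ for all }x<q_c/4.\tag{6}$$

**The case $p\ne2$.** By (6), $\sqrt{q_c}\,\gamma_c\le8\sigma q_c^{1/2-1/p}$. Use $q_c=2^{i-1}/n$ if $p<2$, and $q_c=2^{-(j+1-i)}$ if $p>2$. A decaying geometric sequence is bounded by a multiple of the inverse squares, so in both cases $q_c^{1/2-1/p}\le C_p\,n^{1/2-\alpha_p}v_c$. Therefore
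$$d\le C_p\,\sigma n^{-\alpha_p}\big(1+\sqrt n\,\langle v,\theta\rangle\big).$$
By (4), $\mathbb E\langle v,\eta\rangle\le70/\sqrt n$. Markov's inequality and (3) show that, with probability at least $15/16$,
$$\sqrt n\,\langle w,\tau\rangle\ge\sqrt n\,\langle v,\tau\rangle\ge\sqrt n\,\langle v,\theta\rangle-2240.$$
This proves (5) when the constant in the statement is large enough.

**The case $p=2$.** By (6),
$$\sum_cq_c\gamma_c^2\le8\sum_c\int_{q_c/8}^{q_c/4}\omega^2\le32\sigma^2.$$
Put $x=\sqrt n\,\|\theta\|$. The Cauchy–Schwarz inequality gives
$$d\le\sigma n^{-1/2}(4+6x).\tag{7}$$
By (4) and Markov's inequality, $\sqrt n\,\|\eta\|\le57\sqrt j$ with probability at least $15/16$. On this event, (3) yields
$$\sqrt n\,\langle w,\tau\rangle\ge\sqrt n\,(\|\hat\theta\|-\|\eta\|)\ge x-114\sqrt j.$$
Together with (7), this proves (5) for $\beta=1/2$.

Now suppose that $\nu_a\succeq_{\rm lr}\nu_b$, so that $D$ is concave. For $u\le u'$ in a lower cell,
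$$D(u)\ge\frac u{u'}D(u')\ge\frac{D(u')}6,\qquad D(u')\ge\frac{1-u'}{1-u}D(u)\ge\frac{D(u)}4.$$
Upper cells are symmetric. Hence $\tau_c\ge\theta_c/6$, wherever $\hat t_c$ falls in its cell.

Let $u_c$ maximize $D$ on $c$. These points do not depend on the second sample, and
$$\langle\theta,\hat\theta\rangle\ge Z:=\sum_c\frac{\theta_c\hat D(u_c)}{\sqrt{q_c}}.$$
We have $\mathbb EZ=\|\theta\|^2$, and (2) gives $\operatorname{Var}Z\le72\|\theta\|^2/n$. Thus $nZ\ge x^2-34x$ with probability at least $15/16$. If $x\ge68$, it follows that, with probability at least $7/8$, we have $\hat\theta\neq0$ and
$$\sqrt n\,\langle w,\tau\rangle\ge\frac{\sqrt n\,\langle\theta,\hat\theta\rangle}{6\|\hat\theta\|}\ge\frac{x^2}{12(x+57\sqrt j)}\ge\min\Big\{\frac x{24},\ \frac{x^2}{1368\sqrt j}\Big\}.$$
This is at least $768$ when $x\ge2\cdot10^4j^{1/4}$. By (7), case 1 holds with $\beta=1/4$.

**Case 2.** The function $f=d(\nu_a-\nu_b)/d(\nu_a+\nu_b)$ has a nondecreasing version. Put $\sigma^2=(\nu_a+\nu_b)[f^2]$. Then $f$ satisfies $M(2,\sigma)$, and $\nu_a[f]-\nu_b[f]=\sigma^2$. Moreover $\sigma\ge H(\nu_a,\nu_b)$, because $(s-t)^2/(s+t)\ge(\sqrt s-\sqrt t)^2$. Case 1 now applies. ∎

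### Proof of Proposition 3

Let $B=2\sum_{r\ge0}2^{-\alpha r}\sqrt{r+1}$. The form of $\varepsilon_j$ gives
$$\varepsilon_l\le2^{(j-l)/2}\varepsilon_j\quad(l\le j),\qquad\sum_{r\ge0}\varepsilon_{j+\lfloor r/2\rfloor}\le B\varepsilon_j.\tag{8}$$

**Votes.** If $\nu_b\succeq\nu_a$, then $a$ beats $b$ with probability at most $1/3$ in either duel. By Hoeffding's inequality, $V(j,t)$ then declares $a$ better with probability at most $e^{-50t/36}\le4^{-t}$. Likewise, if $\mu_a-\mu_b>\varepsilon_j$, it fails to declare $a$ better with probability at most $4^{-t}$.

**Matches.** We claim that a match of level $j$ satisfies
$$\mathbb E\big[\max(\mu_a,\mu_b)-\mu_{\rm winner}\big]\le\varepsilon_j.\tag{9}$$
Let $d=|\mu_a-\mu_b|$. The claim is clear if $d\le\varepsilon_j$. Otherwise, let $l$ be the first index with $d>\varepsilon_l$, so that $1\le l\le j$, and put $t=j-l+1$.

The arm of larger value dominates the other. It wins unless a vote of level at most $l$ favours its opponent, or the vote of level $l$ fails to favour it. These events have total probability at most $(4/3+1)4^{-t}$. Since $d\le\varepsilon_{l-1}\le2^{t/2}\varepsilon_j$, the expected loss is at most $(7/3)(\sqrt2/4)^t\varepsilon_j\le\varepsilon_j$.

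**Knockouts.** Write $\mu(A)=\max_{k\in A}\mu_k$. In each round, apply (9) to a match containing a best remaining entry. By (8),
$$\mathbb E\big[\mu(A)-\mu_{\rm champion}\big]\le B\varepsilon_j.\tag{10}$$

By (9), the expected gap of the winner of a match of level $l$ is also at most the average gap of its two players plus $\varepsilon_l$. Hence, in every round, the expected average gap of the remaining entries is at most $2^{1-R}\sum_{k\in A}\Delta_k+B\varepsilon_j$.

A match of level $l$ uses at most $C\sum_{i\le l}(l-i+1)2^i\le C2^l$ pulls. Round $r$ has $2^{R-r}$ entries, each pulled at most $C2^{j+r/2}$ times. Summing over $r$, the expected regret incurred during the knockout is at most
$$C2^j\Big(\sum_{k\in A}\Delta_k+KB\varepsilon_j\Big).\tag{11}$$

**The policy.** Gaps are nonnegative. We may therefore bound the regret by that of a run which completes all stages and then pulls $a_J$ another $T$ times. Put $\bar\varepsilon_j=2^{(J-j)/2}\varepsilon_J\ge\varepsilon_j$ for $j\le J$.

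At stage $j$, fix an arm that dominates all of $A_j$. Conditionally on the knockout, it is removed with probability at most $4^{-(J-j+1)}$. The champion is never removed during its own stage. By (10),
$$\mathbb E[\mu(A_j)-\mu(A_{j+1})]\le4^{-(J-j+1)}B\bar\varepsilon_j.$$
These bounds sum to at most $B\varepsilon_J$. Another application of (10) gives
$$\mathbb E\,\Delta_{a_j}\le2B\bar\varepsilon_j.\tag{12}$$

Fix an arm $k$, and let $x_j=\Delta_k\,\mathbb P\{k\in A_j\}$. Given $A_j\ni k$ and $a_j$, either $\Delta_k\le\Delta_{a_j}+\varepsilon_j$, or $k$ survives the stage with probability at most $1/4$. Thus
$$x_{j+1}\le3B\bar\varepsilon_j+x_j/4,\qquad x_0\le\bar\varepsilon_0.$$
Since $(3+7/4)\sqrt2<7$, induction gives $x_j\le7B\bar\varepsilon_j$ for $j\le J$.

The elimination votes of stage $j$ incur regret at most $C(J-j+1)2^j\sum_{k\in A_j}(\Delta_k+\Delta_{a_j})$. Combining this with (11) and (12), the total regret is at most
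$$CBK\sum_{j=0}^J(J-j+1)\,2^j\bar\varepsilon_j+2BT\varepsilon_J\le CBT\varepsilon_J.$$
Here we used $2^j\bar\varepsilon_j=2^{-(J-j)/2}\,2^J\varepsilon_J$ and $K2^J\le T$. Finally, $\varepsilon_J\le\varepsilon_0(2K/T)^\alpha L^\beta$. ∎

### Proof of Theorem 1

The values $\mu_k=\nu_k[f]$ respect stochastic order, and $M(p,\sigma)$ gives $\Delta_k\le2\sigma$. If $\mu_a>\mu_b$, then $\nu_a\succeq\nu_b$ in an ordered instance, and $\nu_a\succeq_{\rm lr}\nu_b$ in an MLR instance. The first cases of Propositions 1 and 2 therefore verify the hypothesis of Proposition 3. It applies with $\alpha=\alpha_p$, $\varepsilon_0=C_p\sigma$ and the corresponding $\beta$. ∎

### Proof of Theorem 2

**Reduction to testing.** Let $m=\lfloor3T/(2K)\rfloor\ge1$, and run the policy with all arms equal to a law $\nu_0$. Some arm $k$ has $\mathbb EN_k(T)\le T/K$. By Markov's inequality, the event $E=\{N_k(T)\le m\}$ has probability at least $1/3$. This event is determined by the first $m$ observations of arm $k$, the observations of the other arms, and the internal randomness of the policy.

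Now replace the law of arm $k$ by a random law $\nu\succeq\nu_0$, and suppose that
$$\mathrm{TV}\big(\mathbb E\,\nu^{\otimes m},\ \nu_0^{\otimes m}\big)<1/6.\tag{13}$$
Then $\mathbb P(E)>1/6$ for some realization of $\nu$. On $E$, the other arms receive at least $T-m\ge T/4$ pulls. If their common gap is $\Delta$, the regret is at least $T\Delta/24$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, condition (13) holds whenever the $\chi^2$ divergence is below $1/9$.

**Item 1.** For $p<2$, let $\pi=1/(4m)$. Let $\nu$ and $\nu_0$ be supported on $\{0,\pi^{-1/p}\}$, with respective masses $\pi$ and $\pi/2$ at the upper point. The distance in (13) is at most $1/8$, and $\Delta=\pi^{1-1/p}/2$.

For $p\ge2$, take Bernoulli laws with parameters $1/2+\Delta$ and $1/2$, where $\Delta=1/(7\sqrt m)$. The $\chi^2$ divergence is $(1+4\Delta^2)^m-1<1/9$.

Both pairs lie in a natural exponential family and satisfy $M(p,1)$. The bound $T\Delta/24$ gives the claim.

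**Item 2.** Let $s=\lfloor\sqrt{\log_2(2m)}\rfloor\ge1$. Let $\nu_0$ be the law on $\{0,\dots,s^2\}$ with $\nu_0\{X\ge i\}=2^{-i}$. For $1\le i\le s^2$, define
$$g_i(x)=2^{i/2}\big(\mathbb I\{x\ge i\}-2^{-i}\big).$$
These functions are nondecreasing and centered under $\nu_0$, and
$$\nu_0[g_ig_{i'}]=2^{-|i-i'|/2}\big(1-2^{-\min(i,i')}\big).\tag{14}$$

Split $\{1,\dots,s^2\}$ into $s$ groups of size $s$. Form a random set $I$ by choosing one index from each group, uniformly and independently. Put
$$y_I=\frac1{\sqrt{120m}}\sum_{i\in I}g_i,\qquad d\nu_I=(1+y_I)\,d\nu_0.$$
Since $2^{s^2}\le2m$, we have $|y_I|\le(1-2^{-1/2})^{-1}/\sqrt{60}<1/2$. Thus $\nu_I$ is a probability measure, and $\nu_I\succeq_{\rm lr}\nu_0$. By (14), $\nu_0[y_I^2]\ge s/(240m)$.

Let $I'$ be an independent copy of $I$, and set $z_i=\sum_{i'\in I'}2^{-|i-i'|/2}$. Then $z_i\le6$ and $\sum_iz_i\le6s$. Using (14), conditioning on $I'$, and applying $e^z\le1+2z$ on $[0,1]$, we obtain
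$$\begin{aligned}1+\chi^2\big(\mathbb E\,\nu_I^{\otimes m}\,\big\|\,\nu_0^{\otimes m}\big)&=\mathbb E\big(1+\nu_0[y_Iy_{I'}]\big)^m\le\mathbb E\exp\Big(\frac1{120}\sum_{i\in I}z_i\Big)\\&\le\mathbb E\prod_{\text{groups }G}\Big(1+\frac1{60s}\sum_{i\in G}z_i\Big)\le e^{1/10}<\frac{10}9.\end{aligned}$$
So (13) holds. Fix a set $I$ for which $\mathbb P(E)>1/6$.

To obtain strict monotonicity, let $y(x)=y_I(x)+\epsilon\,(x-\nu_0[\mathrm{id}])$ and $d\nu=(1+y)\,d\nu_0$. Write $r^2=\nu_0[y^2]$. The support and the horizon are finite, so for small $\epsilon>0$ continuity gives
$$|y|\le1/2,\qquad r^2\ge s/(480m),\qquad\mathbb P(E)>1/6.$$

Set $f=\log(1+y)/(3r)$ on the support, and extend it to a strictly increasing function on $\mathbb R$. Then $d\nu=e^{3rf}d\nu_0$. For $|y|\le1/2$, we have
$$|\log(1+y)|\le2|y|,\qquad y\log(1+y)\ge\tfrac23y^2,\qquad(\sqrt{1+y}-1)^2\ge\tfrac15y^2.$$
The first inequality shows that $f$ satisfies $M(2,1)$ under both laws. The other two give $\nu[f]-\nu_0[f]\ge2r/9$ and $H(\nu,\nu_0)\ge r/\sqrt5$. Both regrets are therefore at least $T\sqrt{s/m}/C$. The claim follows from $m\le3T/(2K)$ and $s\ge\sqrt L/C$. ∎

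### Proof of Theorem 3

We first check that the values $\mu_k=-H(\nu_k,\nu_*)$ respect the order in an MLR instance. Suppose that $\nu_*\succeq_{\rm lr}\nu_a\succeq\nu_b$. Let $\rho$ be a nondecreasing, $[0,1]$-valued version of $d\nu_*/d(\nu_*+\nu_a)$. For $\epsilon>0$, the function $\varphi=\sqrt{(\rho+\epsilon)/(1-\rho+\epsilon)}$ is positive, bounded and nondecreasing. The Cauchy–Schwarz inequality and stochastic order give
$$\int\sqrt{d\nu_*\,d\nu_b}\le\sqrt{\nu_*[1/\varphi]\,\nu_b[\varphi]}\le\sqrt{\nu_*[1/\varphi]\,\nu_a[\varphi]}\le\int\sqrt{(\rho+\epsilon)(1-\rho+\epsilon)}\,d(\nu_*+\nu_a).$$
As $\epsilon\to0$, the right-hand side tends to $\int\sqrt{d\nu_*\,d\nu_a}$. Hence $\mu_a\ge\mu_b$.

All gaps are at most $\sqrt2$, and the triangle inequality gives $\mu_a-\mu_b\le H(\nu_a,\nu_b)$. The second cases of Propositions 1 and 2 therefore verify the hypothesis of Proposition 3. It applies with $\alpha=1/2$, $\varepsilon_0=C$, and $\beta=0$ or $\beta=1/4$ respectively. This proves the two upper bounds.

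The lower bound for MLR instances is item 2 of Theorem 2. The lower bound for natural exponential families follows from the Bernoulli instance in its proof, whose Hellinger gap is at least its mean gap. ∎
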